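# Routing Gaussian Traffic with Near-Minimum Overflow Probability: Tight Bounds under Limited Utilization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to split Gaussian traffic over given paths in a network of $L$ fixed-capacity links so as to minimize the probability that some link overflows. The known approximation ratio for this nonconvex problem is $L$. Suppose that some routing has overflow probability at most $\epsilon$ and mean link utilization at most $\rho<1$. Put $\Lambda=\log(L/\epsilon)/\log(1/\epsilon)$ and $\Gamma=\Lambda/(1-\rho)$. In randomized polynomial time, and without extra capacity, we find a routing with overflow probability $O(\Gamma/(1+\log\Gamma))\,\epsilon$. For fixed $\rho$, the ratio is $O(\log L/\log\log L)$, and it is constant when $\epsilon$ is polynomially small in $L$. For every fixed $\rho\ge1/2$ and every fixed, sufficiently large bound on $\Lambda$, improving the ratio by more than an absolute constant factor is NP-hard. The upper bound rests on a tail inequality that also holds for a class of symmetric log-concave fluctuations.**

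## I. Introduction

Once link capacities are installed, routing is the main tool left for protecting a service level agreement (SLA) against fast traffic fluctuations. Bi and Tang [1] formulate this task as their *short-term problem*: choose split ratios that minimize the probability that any link overflows. They solve it within a factor $L$, the number of links. A guarantee of this size becomes empty as soon as the best achievable probability reaches $1/L$.

Earlier tractable treatments of such joint probabilities follow two main lines. The first bounds each link separately and adds up the results. This is the method of [1], and it pays repeatedly for links that tend to overflow together.

The second replaces the probability by a convex function of the worst excess load. It includes the conditional value-at-risk (CVaR) approximation [2], [3], its weighted version for joint constraints [4], and the buffered failure probability [5]. CVaR has also been applied to traffic engineering under failures [6]. These approximations are safe, but generally come without optimality guarantees [7]. The limit $\epsilon\to0$ for a fixed program is studied in [8], and optimal scenario-wise rescaling of CVaR is NP-hard [9]. We know of no earlier ratio of smaller order than $L$ for the short-term problem.

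In this paper, we show that the approximability of the problem is governed by the parameter $\Gamma$ of the abstract:

(i) If mean utilization is at most $\rho$, an explicit CVaR-type function overestimates the overflow probability by a factor $O(\Gamma/(1+\log\Gamma))$. This holds for Gaussian demands with any correlations and, with $\Gamma$ multiplied by a regularity constant, for certain other symmetric log-concave laws.

(ii) For Gaussian demands, the function can be minimized in time polynomial in the instance size and $\log(1/\epsilon)$.

(iii) For fixed $\rho\ge1/2$ and a fixed large bound on $\Lambda$, beating this order is NP-hard, even with independent demands, some of them deterministic. For $\rho=1/2$, the randomized exponential time hypothesis (ETH) rules out a ratio $o(\log L/(\log\log L)^3)$.

The main analytic step limits how much more likely a near-overflow is than an overflow. Its starting point is Nazarov's idea of pushing the facets of a polytope outward [10]. Absolute Gaussian bounds of order $\log L$ that do not involve the smallest variance appear in [11], [12]. A Gaussian bound relative to the tail probability, with constants that depend on the smallest variance, appears in [13]. We need both features at once. Our lower bound is related in spirit to the hardness of hypergraph vertex cover [14] and of minimizing the number of violated linear inequalities [15].

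Section II gives the model and Section III the optimization problem. Section IV proves the approximation guarantee, and Section V proves the lower bounds.

## II. Network and Traffic Model

We use the network model of [1]. There are $L$ directed links with capacities $c_l>0$, and $N$ demands. Demand $i$ has $K^i$ predetermined paths, and $R^i_{lk}\in\{0,1\}$ indicates whether its path $k$ uses link $l$. A *routing* $\alpha$ gives each demand a probability vector $\alpha^i$ of split ratios. If $D^i$ is the volume of demand $i$, the load on link $l$ is

$$Y_l=\sum_{i=1}^N\sum_{k=1}^{K^i}R^i_{lk}\alpha^i_kD^i .$$

The *utilization* of a routing is $\max_l \mathrm E[Y_l]/c_l$.

We write $D=d+BW$, where $d\ge0$ is the mean vector, $B$ is any $N\times N$ matrix, and $W$ is the fluctuation. In [1], $W$ is standard Gaussian and $B$ is diagonal. A demand of zero variance is deterministic.

More generally, let $W$ have density $e^{-\psi}$, where $\psi:\mathbb R^N\to\mathbb R$ is even and convex. Define

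$$M(a)=\log \mathrm E\,e^{\langle a,W\rangle},\qquad M^*(v)=\sup_a\{\langle a,v\rangle-M(a)\}.$$

For $\kappa\ge1$, we call $W$ *$\kappa$-regular* if

$$\log \mathrm E\,e^{\langle\nabla\psi(W),v\rangle}\le M^*(\kappa v)\quad\text{for all }v. \tag{1}$$

The standard Gaussian is $1$-regular, since both sides equal $\|v\|^2/2$. Both sides add over independent coordinates, so (1) passes to products with the same $\kappa$. Every even one-dimensional log-concave law with bounded $\psi'$, such as the Laplace or logistic law, is regular for some $\kappa$. Indeed, the left side is then $O(\min(v^2,|v|))$, while $M^*(v)=\Omega(\min(v^2,|v|))$.

Logarithms are natural unless a base is shown. We denote the standard normal density by $\varphi$ and its survival function by $f$. We use the standard bounds $f(x)\le e^{-x^2/2}$ and

$$x\le \varphi(x)/f(x)\le x+1/x,\qquad x>0. \tag{2}$$

## III. Stochastic Network Optimization

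### A. Short-Term Optimization

The relative excess load on link $l$ has the form

$$X_l=Y_l/c_l-1=\langle a_l,W\rangle-b_l,$$

where $a_l$ and $b_l$ are affine in $\alpha$. Put $\beta=1-\rho$. A routing of utilization at most $\rho$ has $\beta\le b_l\le1$ for all $l$. With $Z=\max_lX_l$, the short-term problem is

$$\min_\alpha\; V(\alpha),\qquad V(\alpha)=\Pr(Z>0). \tag{3}$$

### B. A Convex Surrogate

For any $s>0$, the function $\Psi(\alpha)=\mathrm E(Z+s)_+$ is convex, and $V\le\Psi/s$ by Markov's inequality. This is the surrogate of [2]–[5], with each link weighted by the inverse of its capacity. Given a target $\epsilon\in(0,1)$, we set

$$p=\log\frac L\epsilon,\qquad \Gamma=\frac{\kappa p}{\beta\log(1/\epsilon)},\qquad r=r(\Gamma)=\frac{\Gamma}{1+\log\Gamma},$$

$$s_0=\frac{\beta}{2\kappa p},\qquad s=\Big(1+\Big\lfloor\tfrac14\log\Gamma\Big\rfloor\Big)s_0 .$$

Note that $\Gamma\ge1$, $r\ge1$ and $\sqrt\Gamma\le 2r/\sqrt e$. If $100r\epsilon>1$, every routing already has $V\le100r\epsilon$, so only the opposite case needs attention.

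## IV. Approximate Solutions to the Short-Term Problem

### A. Accuracy of the Surrogate

The following inequality uses no network structure.

*Theorem 1:* Let $W$ be $\kappa$-regular. Let $a_l\in\mathbb R^N$ and $b_l\in[\beta,1]$ for $l=1,\dots,L$, and let $Z=\max_l(\langle a_l,W\rangle-b_l)$. If $\Pr(Z>0)\le\epsilon$ and $100r\epsilon\le1$, then

$$\Pr(Z>-s)\le10r\epsilon,\qquad \mathrm E(Z+s)_+\le90\,r\epsilon\,s .$$

We treat the two sides of the threshold in separate lemmas, both under the assumptions of the theorem. In particular, $\epsilon\le1/100$.

*Lemma 2:* $\mathrm E Z_+\le8\epsilon/\log(1/\epsilon)$.

*Proof:* Let $K=\{x:|\langle a_l,x\rangle|\le b_l\text{ for all }l\}$. By the symmetry of $W$, the probability $\delta=\Pr(W\notin K)$ is at most $2\epsilon$. Borell's lemma [16] states that, for a log-concave law, a symmetric convex set $K$ and $z\ge0$,

$$\Pr\big(W\notin(1+z)K\big)\le\delta\Big(\frac{\delta}{1-\delta}\Big)^{z/2}.$$

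Here $\delta/(1-\delta)\le\sqrt\epsilon$. Since $b_l\le1$, we have $Z\le z$ on $(1+z)K$. Thus $\Pr(Z>z)\le2\epsilon^{1+z/4}$, and integrating over $z$ gives the claim. ∎

*Lemma 3:* For every integer $0\le j\le\kappa p$,

$$\Pr(Z>-js_0)\le(e^{2j}+1)\epsilon .$$

*Proof:* The set $\mathcal B=\{v:M^*(v)\le p\}$ is compact and convex. By Lagrange duality, its support function is

$$\|a\|_*=\max_{v\in\mathcal B}\langle a,v\rangle=\inf_{\gamma>0}\{\gamma M(a/\gamma)+\gamma p\}.$$

The Chernoff bound therefore gives

$$\Pr(\langle a,W\rangle>\|a\|_*)\le e^{-p}=\epsilon/L. \tag{4}$$

Let $I=\{l:\|a_l\|_*\ge\beta/2\}$. For $l\notin I$, the event $X_l>-\beta/2$ implies $\langle a_l,W\rangle>\beta/2>\|a_l\|_*$. Since $js_0\le\beta/2$, (4) shows that these rows contribute at most $\epsilon$ in total.

We may now assume that $I$ is nonempty and, after deleting repetitions, that its rows are distinct affine functions. Put

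$$Z_I=\max_{l\in I}X_l,\qquad F(z)=\Pr(Z_I>-z).$$

Let $C_l\subseteq\mathbb R^N$ be the set on which $X_l$ is the unique maximum among the rows in $I$. These sets cover $\mathbb R^N$ up to a null set. Choose $v_l\in\mathcal B$ with $\langle a_l,v_l\rangle=\|a_l\|_*$, and let $u_l=v_l/(\kappa p)$.

We claim that the translates $C_l+u_l$ are pairwise disjoint. Suppose that $x+u_l=x'+u_m$ with $x\in C_l$, $x'\in C_m$ and $l\ne m$. Adding $X_l(x)>X_m(x)$ and $X_m(x')>X_l(x')$ gives

$$0<\langle a_l-a_m,x-x'\rangle=-\frac{\langle a_l,v_l-v_m\rangle+\langle a_m,v_m-v_l\rangle}{\kappa p}.$$

The right side is nonpositive by the choice of $v_l$ and $v_m$, a contradiction.

Fix $z$, and put $E_l=C_l\cap\{Z_I>-z-s_0\}$ and $E_l'=E_l+u_l$. Translation by $u_l$ raises $X_l$ by $\|a_l\|_*/(\kappa p)\ge s_0$. Hence the $E'_l$ are disjoint subsets of $\{Z_I>-z\}$.

Convexity gives $\psi(y-u_l)\ge\psi(y)-\langle\nabla\psi(y),u_l\rangle$ almost everywhere. By Hölder's inequality and (1),

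$$\begin{aligned}
\Pr(W\in E_l)&=\int_{E_l'}e^{-\psi(y-u_l)}\,dy\le \mathrm E\big[\mathbf 1_{E'_l}(W)\,e^{\langle\nabla\psi(W),u_l\rangle}\big]\\
&\le\Pr(W\in E_l')^{1-1/p}\,e^{M^*(v_l)/p}\le e\,\Pr(W\in E_l')^{1-1/p}.
\end{aligned}$$

Summing over $l$ and using concavity, we obtain

$$F(z+s_0)\le e\,L^{1/p}F(z)^{1-1/p}.$$

Because $(L/\epsilon)^{1/p}=e$, a bound $F(z)\le C\epsilon$ with $C\ge1$ implies $F(z+s_0)\le e^2C\epsilon$. Starting from $F(0)\le\epsilon$, we get $F(js_0)\le e^{2j}\epsilon$. ∎

*Proof of Theorem 1:* Let $j=1+\lfloor\frac14\log\Gamma\rfloor$. Since $\sqrt\Gamma\le2r/\sqrt e<1/\epsilon$, we have $j\le1+\frac12\log(1/\epsilon)\le\kappa p$. Lemma 3 gives

$$\Pr(Z>-s)\le(e^2\sqrt\Gamma+1)\epsilon\le(2e^{3/2}+1)r\epsilon\le10r\epsilon .$$

Also $j\ge(1+\log\Gamma)/5$, so Lemma 2 gives

$$\mathrm EZ_+/s\le16\Gamma\epsilon/j\le80r\epsilon .$$

The inequality $(Z+s)_+\le s\mathbf 1\{Z>-s\}+Z_+$ finishes the proof. ∎

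### B. The Algorithm

As usual for second-order cone methods, we work with real arithmetic and regard second-order cone programs as solvable in polynomial time. We also treat evaluating $f$ and sampling a truncated normal variable as elementary operations.

*Theorem 4:* Let the demands be jointly Gaussian, so that $\kappa=1$. Suppose that some routing has $V\le\epsilon$ and utilization at most $\rho<1$. Given $\epsilon$ and $\rho$, a randomized algorithm returns, with probability at least $9/10$, a routing with $V\le100r\epsilon$ and utilization at most $\rho$. Its running time is polynomial in the instance size and $\log(1/\epsilon)$.

*Proof:* If $100r\epsilon>1$, any routing of utilization at most $\rho$ will do. Otherwise, if $r\ge L$, we add the cone constraints $\Pr(X_l>0)\le\epsilon$ as in [1] and obtain $V\le L\epsilon$. We may therefore assume $100r\epsilon\le1$ and $r<L$. In particular, $1/\beta\le\Gamma\le2L^2$.

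Put $\eta=10r\epsilon\le1/10$. Let $\mathcal C$ be the set of arrays $(a_l,b_l)_{l\le L}$ that arise from routings and satisfy

$$b_l\ge\beta,\qquad f^{-1}(\eta)\,\|a_l\|\le b_l-s\qquad\text{for all }l.$$

The second condition says that $q_l=\Pr(X_l>-s)\le\eta$. The set $\mathcal C$ is convex and has diameter at most $\sqrt{5L}$. Projection onto it is a second-order cone program. By Theorem 1, it contains the promised routing, so

$$\min_{\mathcal C}\Psi\le90r\epsilon s.$$

We sample subgradients of $\Psi$ by the union-sampling method of [17]. Choose $l$ uniformly at random, and output zero if $q_l=0$. Otherwise draw $W$ conditioned on $X_l>-s$. If $l$ is the first index attaining $Z$, output the array with $Lq_l(W,-1)$ in block $l$ and zeros elsewhere. If it is not, output zero.

The mean of this array is a subgradient of $\Psi$. By (2),

$$\mathrm E\big[1+\|W\|^2\,\big|\,X_l>-s\big]\le N+2+2\log(1/q_l).$$

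The second moment of the array is therefore at most

$$\Theta^2=L^2\eta^2\big(N+2+2\log(1/\eta)\big).$$

The average of $n$ projected stochastic subgradient iterates, with a suitable constant step, has expected suboptimality at most $\sqrt{5L}\,\Theta/\sqrt n$ [18]. This is at most $r\epsilon s$ for

$$n=O\big(L^3(N+\log(1/\epsilon))/s^2\big),$$

and $1/s\le4L^2p$. By Markov's inequality, with probability at least $9/10$ the corresponding average routing has $V\le\Psi/s\le100r\epsilon$. ∎

For fixed $\rho$, the ratio is $O(\log L/\log\log L)$. It is $O(1)$ if, in addition, $\epsilon\le L^{-c}$ for a fixed $c>0$.

The values of $\epsilon$ and $\rho$ need not be known. The algorithm of [1] locates the optimum of (3) within a factor $L$, and only $\beta\ge1/(2L^2)$ needs a separate run. It thus suffices to try $O(\log^2L)$ dyadic pairs $(\epsilon,\beta)$ and to compare the resulting routings by union sampling.

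### C. Other Timescales

Consider any convex decision set on which $a_l$ and $b_l$ are affine and $\beta\le b_l\le1$. When $100r\epsilon\le1$, Theorem 1 places a convex set between two chance-constrained sets:

$$\{V\le\epsilon\}\subseteq\{\Psi\le90r\epsilon s\}\subseteq\{V\le90r\epsilon\}. \tag{5}$$

This has consequences at the other two timescales of [1].

At the transient timescale, consider $H$ time slots and Gaussian traffic with arbitrary correlations over time. Give link $l$ an initially empty buffer of size $\sigma_l$, fed by its offered load. The buffer overflows exactly when the load in some interval of $h$ slots exceeds $hc_l+\sigma_l$. If utilization is at most $\rho$ in every slot, division by this threshold gives rows with $b\in[\beta,1]$. Thus (5) holds with $L$ replaced by $LH^2$.

At the long-term timescale, suppose that each capacity must be chosen from an interval $[\bar c_l/\chi,\bar c_l]$ and that utilization is limited to $\rho$. Normalizing row $l$ by $\bar c_l$ gives (5) with $\beta=(1-\rho)/\chi$. One surrogate constraint per scenario then yields a convex program. Its solution costs no more than the optimum under these restrictions, and it has overflow probability at most $90r\epsilon$ in each scenario.

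## V. Hardness of Approximation

We now show that the order of the ratio in Theorem 4 cannot be improved for fixed parameters. In this section $\Lambda$ is an integer that controls the ratio $\log(L/\epsilon)/\log(1/\epsilon)$.

*Theorem 5:* Let $k\ge2$ be a power of two, let $\rho\in[1/2,1)$, and let $\Lambda\ge(1-\rho)k\log_2k$ be an integer. A 3CNF formula of size $n_0$ can be transformed, in time $n_0^{O(\Lambda\log k)}$, into an instance of (3) and a number $\epsilon$ with the following properties. The demands are independent, and each is Gaussian or deterministic. Moreover, $\log(L/\epsilon)=O(\Lambda\log(1/\epsilon))$, and:

- If the formula is satisfiable, some routing has utilization at most $\rho$ and $V\le\epsilon$.
- If it is not, every routing, whatever its utilization, has $V\ge k\epsilon/2040$.

All implied constants are absolute.

### A. A Covering Problem

Consider a set $\Omega$ of items and a set $U$ of *selectors*. Each selector $u$ has a list of subsets $S_{u,a}\subseteq\Omega$. Given a distribution on each list, let $P_u(w)$ be the probability that the set chosen by $u$ contains $w$. Call $w$ *heavy* if $P_u(w)\ge1/(4k)$ for some $u$.

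*Lemma 6:* In time $n_0^{O(\log k)}$ one can construct such a system with the following properties. If the formula is satisfiable, one set can be chosen per selector so that the union has $|\Omega|/k$ items. Otherwise, every choice of distributions has more than $|\Omega|/4$ heavy items.

*Proof:* We use the standard composition of Label Cover with a code. The PCP and parallel repetition theorems [19], [20] give, in time $n_0^{O(\log k)}$, a simple biregular bipartite graph on $(U,U')$ and maps $\pi_{uv}:\Sigma\to\Sigma'$ on its edges, with alphabets of size $k^{O(1)}$. An edge is satisfied if $\pi_{uv}$ maps the label of $u$ to that of $v$. For a satisfiable formula, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $1/(5k)$ of them.

Embed $\Sigma'$ in $\mathbb F_k^\ell$ with $k^\ell\le k|\Sigma'|$. Define $\Omega=U'\times\mathbb F_k^\ell\times\mathbb F_k$ and

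$$S_{u,a}=\{(v,x,\langle x,\pi_{uv}(a)\rangle):v\sim u,\ x\in\mathbb F_k^\ell\}.$$

A labeling that satisfies every edge gives a union of size $|\Omega|/k$.

Conversely, suppose that the heavy set $\mathcal H$ has at most $|\Omega|/4$ items. Let $\delta_v$ be its density among the items of $v$, and put

$$\Delta_v(b)=\Pr_x\big[(v,x,\langle x,b\rangle)\in\mathcal H\big]-\delta_v .$$

Under the uniform measure, the functions $k\mathbf 1\{z=\langle x,b\rangle\}-1$ of $(x,z)$ are orthogonal for distinct $b$ and have squared norm $k-1$. Their inner products with the indicator of the heavy items of $v$ are the numbers $\Delta_v(b)$. Bessel's inequality gives $\sum_b\Delta_v(b)^2\le k$.

For fixed $u$, $v\sim u$ and $x$, the items $(v,x,z)$ that are not heavy have total $P_u$ less than $1/4$. Averaging over a random edge and over $a$ drawn from the distribution of $u$, we get

$$\mathrm E\,\Delta_v(\pi_{uv}(a))\ge3/4-1/4=1/2.$$

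Label each $u$ from its distribution. Independently, give each $v$ the label $b$ with probability at least $\Delta_v(b)^2/k$. By Jensen's inequality, the expected fraction of satisfied edges is at least $1/(4k)$. Hence the formula is satisfiable. ∎

### B. The Network

Let $n=n_0^{O(\log k)}$ bound $k$ and the size of the system, and assume that $n$ exceeds a sufficiently large constant. Set

$$\lambda=\log_2k,\qquad t=\lceil7\sqrt{\log n}\,\rceil,\qquad T=40t\lceil\sqrt\Lambda\,\rceil,$$

$$\zeta=\frac1{64kt^2},\qquad \xi=\frac1{64k\lambda},\qquad \theta=\frac{4\lambda}\zeta,\qquad m=\theta^2,\qquad \epsilon_0=\frac{|\Omega|\,m f(t)}k .$$

Choose a rational $\epsilon\in[16\epsilon_0,17\epsilon_0]$. Since $m\le2^{16}n^4t^4$, we have

$$f(t)\le\epsilon\le17k\epsilon_0\le e^{-t^2/4}.$$

In particular, $k\epsilon_0\le1$ and $\log(1/\epsilon)=\Theta(\log n)$. We also have $T^2/\theta\ge6(1-\rho)$.

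The basic component is a group of links that behaves like one nearly full link, although its mean utilization is at most $\rho$. Choose an integer $J$ with $1\le Jf(T)\le2$. For each *scale* $\omega\in\{1,m\}$, create $J$ background demands with volumes $\omega(1+Tg_{\omega,i}/\theta)$. All variables denoted by $g$ are independent and standard normal.

A *bundle* of scale $\omega$ and *allowance* $A$ consists of $J$ links, each of capacity $\omega(A+1+T^2/\theta)$. The $i$th background demand of scale $\omega$ has a single path, which uses the $i$th link of every bundle of that scale. Any other path uses either all links of a bundle or none. If those other paths place load $\omega Y$ on a bundle, it overflows exactly when

$$Y+G_\omega/\theta>A,\qquad\text{where } G_\omega=T\big(\max_ig_{\omega,i}-T\big). \tag{6}$$

If $\mathrm EY\le\min(A,2)$, its utilization is at most $3/(3+6(1-\rho))\le\rho$.

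Let $q(z)=Jf(T+z/T)$. Independence gives

$$\tfrac12\min(1,q(z))\le\Pr(G_\omega>z)\le q(z).$$

By (2), $q(z+z')\le e^{-z'}q(z)$ for $z,z'\ge0$. Choose an integer $z_0\ge1$ with $q(z_0)\le2\epsilon_0$ and $q(z_0-1)\ge\epsilon_0$. The numbers $J$, $z_0$ and $\epsilon$ can all be found from approximate values of $f$. We obtain

$$\Pr(G_\omega>0)\ge\tfrac12,\qquad \Pr(G_\omega>z)\le2e^{-z}\ \text{ for all real }z, \tag{7}$$

$$\Pr(G_\omega>z_0)\le2\epsilon_0,\qquad \Pr(G_\omega>z_0-1-\lambda)\ge k\epsilon_0/2. \tag{8}$$

Put $\nu=(z_0+1)/\theta$. The bundles are listed in Table I. The remaining demands are as follows.

- Each selector $u$ has deterministic volume $1$. Its path $a$ uses the check bundles $(u,w)$ with $w\in S_{u,a}$.
- Each item $w$ has a *switch* demand of deterministic volume $1$. Its "off" path uses all check bundles $(u,w)$ and all risk bundles $(w,j)$. Its "on" path uses all relay bundles $(w,j)$. Let $x_w$ be its "on" fraction.
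- For each $w$ and $j\le m/2$, a *relay* demand of deterministic volume $1$ uses either relay bundle $(w,j)$ or pool bundle $w$. Let $y_{wj}$ be its fraction in the pool.
- For each $w$ and $j\le m$, a demand of volume $1+g_{wj}/t$ uses either risk bundle $(w,j)$ or pool bundle $w$. Let $h_{wj}$ be its fraction in the risk bundle.

TABLE I
Bundles of the Reduction

| Bundle | Scale | Normalized load $Y$ | Allowance |
|---|---|---|---|
| Check $(u,w)$ | $1$ | $P_u(w)+1-x_w$ | $1+\nu$ |
| Relay $(w,j)$ | $1$ | $x_w+1-y_{wj}$ | $1+\nu$ |
| Pool $w$ | $m$ | $\frac1m\big[\sum_jy_{wj}+\sum_j(1-h_{wj})(1+g_{wj}/t)\big]$ | $1-\xi+\nu$ |
| Risk $(w,j)$ | $1$ | $1-x_w+h_{wj}(1+g_{wj}/t)$ | $1+2\xi+\zeta$ |

To obtain an actual graph, make the bundle links vertex-disjoint and give each demand its own source and destination. Join the consecutive pieces of each path by private connector links. Make the connector capacities so large that their utilization is at most $1/2$ and that, together, they overflow with probability at most $\epsilon_0$ under any routing.

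Since $J=n^{O(\Lambda)}$, the instance has size $n^{O(\Lambda)}$. This gives the running time and the bound on $\log(L/\epsilon)$ in Theorem 5.

### C. Analysis

*Proof of Theorem 5:* Suppose first that the formula is satisfiable, and choose the sets given by Lemma 6. Put $x_w=1$ on their union and $x_w=0$ elsewhere. Set $y_{wj}=x_w$ and $h_{wj}=\xi+x_w/2$.

The check and relay loads are at most $1$. The mean pool load is $1-\xi$, and the mean risk load is at most $1+\xi$. The utilization is therefore at most $\rho$.

Each pool load has standard deviation at most $1/(t\theta)$. The probability that any of them exceeds its mean by more than $1/\theta$ is at most $|\Omega|f(t)\le\epsilon_0$. Outside this event, a check, relay or pool bundle can overflow only if $G_1>z_0$ or $G_m>z_0$. By (8), these bundles contribute at most $5\epsilon_0$ in total.

For a risk bundle, write $h=h_{wj}$ and $\tau=t(1+\zeta/h)$. By (6), it overflows exactly when

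$$G_1>(\theta h/t)(\tau-g_{wj}).$$

Since $\zeta/\xi=\lambda/t^2\le1$ and $\theta\xi=4t^2$, we have $\theta h/t\ge4t\ge2\tau$. By (7) and (2), the overflow probability is at most

$$f(\tau)+2\int_0^\infty e^{-2\tau y}\varphi(\tau-y)\,dy\le f(\tau)+\frac{2\varphi(\tau)}\tau\le5f(\tau).$$

If $x_w=1$, then $f(\tau)\le f(t)$. If $x_w=0$, then $\tau=t+\lambda/t$, so $f(\tau)\le e^{-\lambda}f(t)\le f(t)/k$. The risk bundles thus contribute at most $10\epsilon_0$. Including the connectors, $V\le16\epsilon_0\le\epsilon$.

For the converse, take any routing with $V<k\epsilon_0/120$. We show that it has at most $|\Omega|/4$ heavy items.

Consider a check, relay or pool bundle, and write its allowance as $A_0+\nu$. Its load $Y$ is independent of $G_\omega$ and is at least its mean with probability at least $1/2$. Suppose that $\mathrm EY>A_0+\zeta$. Since $\zeta\ge(\lambda+2)/\theta$, (6) and (8) give an overflow probability of at least $k\epsilon_0/4$, which is impossible. Consequently,

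$$x_w\ge P_u(w)-\zeta,\qquad y_{wj}\ge x_w-\zeta,\qquad \frac1m\sum_jh_{wj}\ge\xi+\frac{x_w}2-\frac{3\zeta}2 . \tag{9}$$

Fix a heavy item $w$, and define

$$A_w=x_w+2\xi+\zeta,\qquad h^*=A_w/2-2\zeta,\qquad \tau_w(h)=t(A_w/h-1),$$

with $\tau_w(0)=\infty$. By (9), $A_w\ge1/(4k)$, and the average of the $h_{wj}$ is at least $h^*\ge1/(16k)$. Also,

$$\tau_w(h^*)=t(1+4\zeta/h^*)\le t+1/t .$$

Risk bundle $(w,j)$ overflows whenever $G_1>0$ and $g_{wj}>\tau_w(h_{wj})$. Hence $\tau_w(h_{wj})\ge1$ for every $j$, since otherwise $V\ge f(1)/2>1/13$.

On the interval where $\tau=\tau_w(h)\ge1$, the function $h\mapsto f(\tau_w(h))$ is increasing. It is also convex there, because its second derivative is

$$\varphi(\tau)\,\frac{tA_w}{h^3}\,\big[\tau(\tau+t)-2\big]\ge0.$$

Jensen's inequality and (2) now give

$$\sum_{j=1}^mf(\tau_w(h_{wj}))\ge mf(t+1/t)\ge e^{-2}mf(t).$$

If more than $|\Omega|/4$ items were heavy, these probabilities would sum to at least $k\epsilon_0/(4e^2)$ over the heavy items. The variables $g_{wj}$ and $G_1$ are independent, so we would have

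$$V\ge\frac12\cdot\frac12\cdot\frac{k\epsilon_0}{4e^2}>\frac{k\epsilon_0}{120},$$

a contradiction. By Lemma 6, the formula is satisfiable. For an unsatisfiable formula, every routing therefore has $V\ge k\epsilon_0/120\ge k\epsilon/2040$. ∎

The number of heavy items can be read off a routing. An algorithm that finds a good routing therefore decides satisfiability, without any need to evaluate $V$.

*Corollary 7:* There are absolute constants $c,\Lambda_0>0$ for which the following statements hold for independent Gaussian or deterministic demands. In each, the ratio is measured against a promised routing with $V\le\epsilon$.

(a) Fix $\rho\in[1/2,1)$ and $\Lambda_1\ge\Lambda_0$. Suppose that the promised routing has utilization at most $\rho$ and that $\log(L/\epsilon)\le\Lambda_1\log(1/\epsilon)$. Then achieving a ratio below $c\,r(\Lambda_1/(1-\rho))$ is NP-hard.

(b) For $\rho=1/2$, no randomized polynomial-time algorithm has ratio $o(\log L/(\log\log L)^3)$, unless randomized ETH fails.

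(c) If $\rho$ may approach $1$, then for no fixed $\delta\in(0,1)$ does a randomized polynomial-time algorithm have ratio $2^{(\log L)^{1-\delta}}$, unless NP has randomized quasi-polynomial-time algorithms.

*Proof:* For (a), take $\Lambda=\lfloor\Lambda_1/C\rfloor$ for a large absolute constant $C$. Let $k$ be the largest power of two with $k\log_2k\le\Lambda/(1-\rho)$.

For (b), take $k=\Theta(n_0^{1/4})$ and $\Lambda=k\log_2k$. Then $k\le\log L=O(k\log^3k)$, so $k=\Omega(\log L/(\log\log L)^3)$. The reduction runs in time $2^{O(n_0^{1/4}\log^3n_0)}$, which is subexponential in the number of variables.

For (c), take $\Lambda=1$, $1-\rho=1/(k\log_2k)$ and $\log k=\Theta((\log n_0)^C)$. Then $\log L=O((\log n_0)^{C+1})$, and a sufficiently large constant $C$ gives the claim. ∎

Part (a) matches Theorem 4 up to an absolute constant. Part (c) shows that, under its hypothesis, a polylogarithmic ratio requires some limit on utilization.

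Several questions remain open. The worst-case upper and lower bounds for fixed $\rho$ differ by a factor $(\log\log L)^2$. Our constants are not optimized, and they do not improve on the factor $L$ in small networks. Finally, the running time is proved only for Gaussian demands, and Theorem 1 does not cover skewed or heavy-tailed traffic.

## References

[1] Y. Bi and A. Tang, "Uncertainty-aware optimization for network provisioning and routing," in *Proc. CISS*, 2019.

[2] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, 2000.

[3] A. Nemirovski and A. Shapiro, "Convex approximations of chance constrained programs," *SIAM J. Optim.*, vol. 17, no. 4, 2006.

[4] W. Chen, M. Sim, J. Sun, and C.-P. Teo, "From CVaR to uncertainty set: Implications in joint chance-constrained optimization," *Oper. Res.*, vol. 58, no. 2, 2010.

[5] R. T. Rockafellar and J. O. Royset, "On buffered failure probability in design and optimization of structures," *Reliab. Eng. Syst. Saf.*, vol. 95, no. 5, 2010.

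[6] J. Bogle *et al.*, "TEAVAR: Striking the right utilization-availability balance in WAN traffic engineering," in *Proc. ACM SIGCOMM*, 2019.

[7] S. Küçükyavuz and R. Jiang, "Chance-constrained optimization under limited distributional information: A review of reformulations based on sampling and distributional robustness," arXiv:2101.08746, 2021.

[8] J. Blanchet, J. Jorritsma, and B. Zwart, "Optimization under rare events: Scaling laws for linear chance-constrained programs," arXiv:2407.11825, 2024.

[9] R. Chen and N. Jiang, "Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming," arXiv:2603.27957, 2026.

[10] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*. Springer, 2003. See also V. Chernozhukov, D. Chetverikov, and K. Kato, "Detailed proof of Nazarov's inequality," arXiv:1711.10696, 2017.

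[11] A. De, S. Nadimpalli, and R. A. Servedio, "Gaussian approximation of convex sets by intersections of halfspaces," arXiv:2311.08575, 2023.

[12] S. Vijaykumar, "A scale-free density bound for Gaussian maxima," arXiv:2605.29066, 2026.

[13] A. K. Kuchibhotla, S. Mukherjee, and D. Banerjee, "High-dimensional CLT: Improvements, non-uniform extensions and large deviations," arXiv:1806.06153, 2018.

[14] I. Dinur, V. Guruswami, S. Khot, and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM J. Comput.*, vol. 34, no. 5, 2005.

[15] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theor. Comput. Sci.*, vol. 209, 1998.

[16] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[17] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, vol. 10, no. 3, 1989.

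[18] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, no. 4, 2009.

[19] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[20] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.
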